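# Optimization of Markov Reward Processes with Unknown Parameters and an Inexact Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online tuning of $K$ controls of a Markov reward process, given a model with $d$ unknown parameters. Campos-Náñez (2009) obtains convergence to stationarity when the model is exact and monotone in a single parameter. We remove these three restrictions. We assume uniform mixing, observed rewards with bounded noise, a smooth average reward that is bounded above, and a model that is Lipschitz in its parameters. The best model may miss the true average reward by an unknown amount $\alpha\le1$ in the uniform norm. Our procedure drives the true gradient to zero with probability one. With high probability, its mean squared gradient over $n$ transitions is
$$\tilde O\big((K^2d/n)^{1/2}+(K^2d\alpha/n)^{1/3}\big)$$
for a fixed mixing time. Model error therefore leaves no residual bias, and a model with $d\alpha\ll1$ improves on the model-free rate $(K^2/n)^{1/3}$. A lower bound matches the rate up to logarithms when $K$ is of order $\log^2n$, $d\le n^{1/3}$ and $d\alpha\le1$. The bounds count transitions; the procedure also solves global maximization problems on the model.

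## INTRODUCTION

Large Markov control problems are often reduced to a gradient search over a parameterized policy (Marbach and Tsitsiklis, 2001). When the system has unknown parameters, these can be estimated during the search. The main result of (Campos-Náñez, 2009, Theorem 9) states that such a scheme drives the gradient of the average reward to zero and recovers the parameter. It concerns one scalar parameter, in which the transition probabilities are strictly monotone, and it gives no rate for the gradient.

That theorem also requires the true system to belong to the model family, as do the classical results of (Mandl, 1974; Borkar and Varaiya, 1979). The requirement matters. If the model predicts the constant reward $1/2$ and the true reward is $1/2+\alpha\sin(u/\sqrt\alpha)$, then a model-based gradient search started at $u=0$ never moves, although the true gradient there is $\sqrt\alpha$.

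Model-free methods, which go back to (Kiefer and Wolfowitz, 1952), avoid this bias. For objectives with a Lipschitz gradient, the best general bounds known to us for reaching a gradient of size $\varepsilon$ are $\tilde O(K^2\varepsilon^{-6})$ observations with Markovian data (Liu, Li and Wai, 2024) and $O(K^2\varepsilon^{-6})$ with independent data (Hikima and Takeda, 2025).

Other work uses a model in various ways. The method of (Dong, Yang and Ma, 2021) alternates between learning a model and maximizing its predicted reward. It finds approximate local maxima in $\tilde O(\varepsilon^{-8})$ steps, given an exact model class and deterministic rewards. The plug-in analysis of (Lin and Zrnic, 2024) allows an inexact model, but its error bound has a term that does not vanish. The methods of (He et al., 2024; Chayti, Mirrokni and Jaggi, 2026) combine function evaluations with a supplied approximate gradient or a known part of the objective. The trade-off between efficient model-based methods and robust model-free ones appears in the experiments of (Du, Xie and Dong, 2026).

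We show that one procedure can have both advantages. Under Assumptions 1–3 below, and with high probability, the mean squared gradient of the controls it applies is at most $\varepsilon^2$ after
$$\tilde O\big(\tau K^2d\,(\varepsilon^{-4}+\alpha\,\varepsilon^{-6})\big)$$
transitions. Here $\tau$ is a mixing time, and $\alpha$ need not be known. In effect, the initial optimality gap in the model-free bound is replaced by $d(\alpha+\varepsilon^2)$. The procedure is a gradient ascent, restarted at a maximizer of the median prediction of the surviving models. Unlike the recursion of Campos-Náñez, it uses the observed rewards and may be expensive to compute.

The next section gives the assumptions and the two estimation devices. We then define the procedure and prove the main theorem. The last technical section constructs examples that limit any further improvement.

## MARKOV REWARD PROCESSES WITH AN INEXACT MODEL

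A chain on a finite state space has transition matrix $P(u)$ under the control $u\in\mathbb R^K$. At each transition we observe a reward. Given the past, its mean is $g_i(u)$, where $i$ is the current state. Neither $P$ nor $g$ is known. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line.

**Assumption 1.** For a known integer $\tau$ and every $u$, any two rows of $P(u)^\tau$ are within $1/2$ in total variation.

There is then a unique stationary distribution $\pi(u)$, and the average reward is $\lambda(u)=\sum_i\pi_i(u)g_i(u)$.

**Assumption 2.** We have $\lambda\le1$ and $|\nabla\lambda|\le2$, and $\nabla\lambda$ is 1-Lipschitz. A reward observed under $u$ lies within 1 of $\lambda(u)$.

We will use the standard fact that a function $f$ with an $L$-Lipschitz gradient satisfies
$$|\nabla f(u)|^2\le2L\,(\sup f-f(u)).\tag{1}$$
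In particular, for rewards in $[0,1]$, Assumption 2 asks only for the Lipschitz gradient.

The model is a known family of average rewards $\lambda(u,\theta)$, where $\theta$ ranges over a nonempty compact set $\Theta\subset[0,1]^d$ and $d\ge1$. Its error is
$$\alpha=\min_{\theta\in\Theta}\ \sup_u|\lambda(u)-\lambda(u,\theta)|.$$

**Assumption 3.** The model is continuous in $u$, and $|\lambda(u,\theta)-\lambda(u,\theta')|\le B\|\theta-\theta'\|_\infty$ for some $B\ge2$. Moreover $\alpha\le1$.

For bounded observed rewards, Assumptions 1–3 of (Campos-Náñez, 2009) imply ours, with $d=1$ and $\alpha=0$, after rescaling the rewards, $u$ and $\theta$. Indeed, the matrices there share one irreducible aperiodic support, on which their entries are bounded below. This gives uniform mixing. It also makes $\pi$ a smooth function of $P$ on a compact set of matrices, so $\lambda$ has bounded first and second derivatives. We use no counterpart of the monotonicity assumption.

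### A Local Estimator

Fix $\delta\in(0,1)$ and let $\ell_m=\log(8m^2/\delta)$. The procedure observes the system through a sequence of *probes*. The $m$-th probe has a center $u$ and a radius $h\le1$, both chosen from past data.

To take a *reading* at a control, we hold that control for $\tau\lceil\log_2(8K/h^2)\rceil+1$ transitions and keep the last reward. The probe repeats the following step $N=\lceil72K^2\ell_m/h^4\rceil$ times: draw $v$ uniformly from the unit sphere, and take readings $Y^+$ and $Y^-$ at $u+hv$ and $u-hv$. It returns
$$y=\frac1N\sum\frac{Y^++Y^-}2,\qquad G=\frac1N\sum\frac K{2h}(Y^+-Y^-)\,v .$$
This is a symmetric form of the estimator in (Flaxman, Kalai and McMahan, 2005). We call the probe *accurate* if
$$|y-\lambda(u)|\le h^2\quad\text{and}\quad|G-\nabla\lambda(u)|\le3h .$$

**Lemma 4.** Under Assumptions 1 and 2, all probes are accurate with probability at least $1-\delta$. With probability one, all but finitely many are accurate.

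*Proof.* Given the past and $v$, a reading at $x$ has mean within $h^2/(4K)$ of $\lambda(x)$, by Assumption 1. By the divergence theorem, $(K/h)E[\lambda(u+hv)v]$ is the average of $\nabla\lambda$ over the ball of radius $h$ about $u$. Hence each term of $G$ has conditional mean within $h+h/4$ of $\nabla\lambda(u)$. Each term also has norm at most $3K/h$.

A sum of $N$ Euclidean martingale differences of norm at most $b$ has norm above $x$ with probability at most $2e^{-x^2/(2Nb^2)}$ (Pinelis, 1994). Taking $b=6K/h$ and $x=Nh$ shows that the bound on $G$ fails with probability at most $2e^{-\ell_m}$.

Each term of $y$ lies within $3/2$ of $\lambda(u)$ and has conditional mean within $h^2/2+h^2/4$ of it. By the Azuma–Hoeffding inequality, the bound on $y$ fails with probability at most $2e^{-Nh^4/72}\le2e^{-\ell_m}$. Since $\sum_m4e^{-\ell_m}<\delta$, the union bound and the Borel–Cantelli lemma finish the proof. ∎

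### Recursive Elimination of Models

For each $j\ge1$, choose one point of $\Theta$ in every dyadic cube of side $2^{-j}$ that meets $\Theta$. Let $\nu_j$ be uniform over these choices, and put $\nu=\sum_j2^{-j}\nu_j$.

The procedure keeps a *tolerance* $a$, initially zero, and a list of *records* $(u,y,w)$ with $w>0$. A record is *valid* if $|y-\lambda(u)|\le w$. For $b=2,3$, define
$$\Theta_b=\{\theta\in\Theta:\ |\lambda(u,\theta)-y|\le b(w+a)\text{ for every record}\}.$$
Let $w_{\min}$ be the smallest recorded $w$. After adding a record, we apply the rule
$$a\leftarrow\max\{2a,w_{\min}\}\quad\text{as long as }\Theta_2\text{ is empty}.\tag{2}$$

**Lemma 5.** Under Assumption 3, if all records are valid then $a\le\alpha$. Whether or not they are valid, after (2) we have
$$\nu(\Theta_3)\ge(r/2B)^{d+1}\qquad\text{for }0<r\le\min\{1,w_{\min}+a\}.$$

*Proof.* If $\Theta_2$ is empty, the best parameter violates the constraint of some record. If that record is valid, then $\alpha+w>2(w+a)$. Thus $\alpha>w+2a$, which is at least the new value of $a$.

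For the second claim, take $\theta\in\Theta_2$ and $j=\lceil\log_2(B/r)\rceil$. Some atom of $\nu_j$ lies within $r/B$ of $\theta$ in the maximum norm. It belongs to $\Theta_3$ and has $\nu$-mass at least $2^{-j(d+1)}$. ∎

## ADAPTIVE OPTIMIZATION

The procedure runs in phases $s=1,2,\dots$, each consisting of the following steps.

1. **Restart.** Let $M(u)$ be the lower median of $\lambda(u,\theta)$ when $\theta$ has the law $\nu$ conditioned on $\Theta_3$. Keep this function fixed during the phase. Choose $u$ with $M(u)\ge\sup M-2^{-s}$.

2. **Visit.** Probe at $u$ with radius $\ell_m^{-1/2}$, where $m$ is the number of this probe. Halve the radius and probe again until a probe returns $|G|\ge10h$. For that probe, put $w=|G|^2/100$, add the record $(u,y,w)$, and apply (2).

3. **Test.** End the phase if (i) $a$ has changed, or (ii) $|M(u)-y|>4(w+a)$, or (iii) $2^{-s}>w+a$.

4. **Ascent.** Otherwise replace $u$ by $u+G$ and return to Step 2.

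The function $M$ is continuous and bounded above, so Step 1 can take the first suitable point in a fixed list of rational vectors. A visit may last forever.

The idea is that a phase starts where the median model predicts that no improvement is possible. Any substantial ascent must then refute half of the models. This adapts the halving principle of online learning (Littlestone, 1988). Step 2 is a version of the norm test for choosing sample sizes (Byrd et al., 2012).

Let $x_t$ be the control actually applied at transition $t$, including its perturbation.

**Theorem 6.** Under Assumptions 1–3, the procedure has the following properties.

(a) With probability one, $\nabla\lambda(x_t)\to0$.

(b) With probability at least $1-\delta$, for all $n\ge1$,
$$\frac1n\sum_{t=1}^n|\nabla\lambda(x_t)|^2\le C\Lambda^6\left[\Big(\frac{\tau K^2d}n\Big)^{1/2}+\Big(\frac{\tau K^2d\,\alpha}n\Big)^{1/3}\right],\tag{3}$$
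where $\Lambda=\log(8KBn/\delta)$.

### Progress Within a Phase

Consider an accurate probe that ends a visit. Since $w\ge h^2$, its record is valid. Since $|G-\nabla\lambda(u)|\le0.3|G|$, we have
$$w\le1,\qquad|\nabla\lambda(u)|^2\le169w,\qquad\lambda(u+G)-\lambda(u)\ge\tfrac12|G|^2-0.3|G|^2=20w.\tag{4}$$

Number the records of a phase $(u_k,y_k,w_k)$, $k=1,2,\dots$. Put $\Delta_k=|M(u_k)-y_k|$ and $W_k=w_1+\dots+w_k$, with $W_0=0$.

**Lemma 7.** Consider a phase that starts with tolerance $a$.

(a) If it ends with (ii) true and (i) false, then $\nu(\Theta_3)$ is at most half of its value at the start of the phase.

(b) If its probes are accurate, then each of its records satisfies
$$14\,W_{k-1}\le\Delta_k+w_k+5a.\tag{5}$$

(c) If its probes are accurate and $0<\varepsilon\le1$, then at most $a/\varepsilon^2+\log_2(\varepsilon^{-2})+4$ of its records have $w_k>\varepsilon^2$.

*Proof.* (a) Let $k$ be the last record. By the definition of a median, at least half of the initial mass of $\Theta_3$ satisfies $|\lambda(u_k,\theta)-y_k|\ge\Delta_k>4(w_k+a)$. These parameters leave $\Theta_3$. None enter, because $a$ is unchanged.

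(b) The case $k=1$ is trivial. If $k\ge2$, the first record did not end the phase, so $\Delta_1\le4(w_1+a)$ and $M(u_k)-M(u_1)\le2^{-s}\le w_1+a$. By (4),
$$20W_{k-1}\le\lambda(u_k)-\lambda(u_1)\le M(u_k)-M(u_1)+\Delta_k+w_k+\Delta_1+w_1\le\Delta_k+w_k+6w_1+5a .$$
Since $w_1\le W_{k-1}$, this gives (5).

(c) At most $a/\varepsilon^2+1$ of these records have $W_{k-1}<a$, and at most one ends the phase. Each of the others has $\Delta_k\le4(w_k+a)$ and $W_{k-1}\ge a$. For such a record, (5) gives $W_{k-1}\le w_k\le1$, so $W_k\ge2W_{k-1}$. After the first of them, $W$ exceeds $\varepsilon^2$. There are therefore at most $2+\log_2(\varepsilon^{-2})$ of them. ∎

### Convergence of the Algorithm

*Proof of Theorem 6(b).* Suppose that all probes are accurate. Fix $n$ and let $\varepsilon^2$ be the bracket in (3), so that $\varepsilon^2\ge n^{-1/2}$. We may assume $\varepsilon\le1$, because $|\nabla\lambda|\le2$.

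We first count phases. A probe of radius $h$ lasts at least $\tau K^2h^{-4}$ transitions, so every record made by time $n$ has $w\ge h^2\ge n^{-1/2}$. By (2) and Lemma 5, the positive values of $a$ lie in $[n^{-1/2},\alpha]$ and at least double at each change. Thus $a$ takes at most $C\Lambda$ values, whose sum is at most $2\alpha$.

Lemma 5 also gives $\nu(\Theta_3)\ge(2B\sqrt n)^{-(d+1)}$. Condition (iii) can hold only when $2^s<\sqrt n$. By Lemma 7(a), at most $Cd\Lambda$ phases start with any one value of $a$.

We next count visits. By Lemma 7(c), the number of records with $w>\varepsilon^2$ is at most
$$Cd\Lambda\Big(\frac\alpha{\varepsilon^2}+\Lambda^2\Big)\le C\Lambda^3\,\frac{n\varepsilon^4}{\tau K^2}.$$
Here we used $\varepsilon^4\ge\tau K^2d/n$ and $\varepsilon^6\ge\tau K^2d\alpha/n$. A record with $w\le\varepsilon^2$ takes at least $\tau K^2\varepsilon^{-4}$ transitions, and at most one visit is unfinished. Hence at most $C\Lambda^3n\varepsilon^4/(\tau K^2)$ visits begin by time $n$.

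Finally, we add up the gradients. Throughout a probe of radius $h$,
$$|\nabla\lambda(x_t)|^2\le C\Lambda h^2 .$$
For the first probe of a visit this holds because $h^2=1/\ell_m\ge1/(2\Lambda)$. For a later probe, the preceding one had radius $2h$ and did not end the visit, so $|\nabla\lambda(u)|\le26h$.

Probes with $h\le\varepsilon$ therefore contribute at most $C\Lambda n\varepsilon^2$ to the sum. A probe with $h>\varepsilon$ lasts at most $C\tau K^2\Lambda^2h^{-4}$ transitions. The radii within a visit form a geometric sequence, so these probes contribute at most $C\tau K^2\Lambda^3\varepsilon^{-2}$ per visit. Multiplying by the number of visits gives $C\Lambda^6n\varepsilon^2$, which proves (3). ∎

*Proof of Theorem 6(a).* Every record, valid or not, has $|y-\lambda(u)|\le3/2$. So $\Theta_2$ contains the best parameter once $a\ge2$, and $a$ changes only finitely often. By Lemma 4, with probability one there is a time after which $a$ is constant and all probes are accurate.

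If some visit lasts forever, then $|\nabla\lambda(u)|\le13h$ for radii tending to zero, and the claim follows. Otherwise there are infinitely many visits, and their initial radii tend to zero. By (4), it then suffices to show that the recorded values $w$ tend to zero. If there are finitely many phases, this follows from (4) and $\lambda\le1$.

Suppose that there are infinitely many phases. If the final tolerance were positive, Lemmas 5 and 7(a) would allow (ii) only finitely often, and (iii) would fail for large $s$. So the final tolerance is zero.

Let $(u^s,y^s,w^s)$ be the last record of phase $s$, and let $\Delta^s$ be its discrepancy from the median. If a late phase ends without (ii), then $\Delta^s\le4w^s<2^{2-s}$. If it ends with (ii), choose $\theta_s$ in the set $\Theta_3$ at the start of that phase such that
$$|\lambda(u^s,\theta_s)-y^s|\ge\Delta^s>4w^s .$$
Every later choice $\theta_{s'}$ satisfies $|\lambda(u^s,\theta_{s'})-y^s|\le3w^s$. Hence
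$$B\|\theta_s-\theta_{s'}\|_\infty\ge\Delta^s/4\qquad(s'>s).$$
Since $\Theta$ is compact, only finitely many of these $\Delta^s$ can exceed a given positive number. Thus $\Delta^s\to0$ and $w^s\to0$. By (5), the sum of the other values $w$ in phase $s$ also tends to zero. ∎

### The Case of an Exact Model

Theorem 6 does not need the parameter to be identified. When it can be identified, a standard minimum-contrast estimator, in the manner of (Mandl, 1974), recovers it from the same data. Let $p_i(u,\theta)$ be the $i$-th row of the model's transition matrix, and let $e_j$ be the $j$-th unit vector. Let $i_t$ be the state before transition $t$, and let $\hat\theta_n$ minimize $\sum_{t\le n}|e_{i_{t+1}}-p_{i_t}(x_t,\theta)|^2$ over $\Theta$.

**Corollary 8.** Under Assumptions 1–3, suppose that the true system is the model with parameter $\theta^*$, and that $p_i(u,\theta)$ is Lipschitz in $\theta$, uniformly in $u$. Then $\nabla_u\lambda(x_t,\theta^*)\to0$ almost surely, and Theorem 6(b) holds with $\alpha=0$. Moreover, $\hat\theta_n\to\theta^*$ almost surely on the event that
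$$\liminf_t\ \min_i|p_i(x_t,\theta)-p_i(x_t,\theta^*)|>0\quad\text{for every }\theta\ne\theta^*.\tag{6}$$

*Proof.* Only the last claim needs an argument. The criterion at $\theta$, minus its value at $\theta^*$, equals $\sum_{t\le n}|p_{i_t}(x_t,\theta)-p_{i_t}(x_t,\theta^*)|^2$ plus a martingale. The martingale's increments are bounded and uniformly Lipschitz in $\theta$. Applying the strong law on finite nets shows that it is $o(n)$, uniformly in $\theta$. The sum of squares is therefore $o(n)$ at $\hat\theta_n$. By the Lipschitz property and (6), the only possible limit point is $\theta^*$. ∎

Under the assumptions of Campos-Náñez, (6) holds whenever the controls stay bounded. His Theorem 9 needs a proviso of this kind as well. To see this, take two states with $p_{i1}=\frac12+\frac14\theta e^{-u^2}$ for $\theta\in[0,1]$, rewards $g_i=\arctan u$, the exact gradient as search direction, and stepsizes $m^{-3/4}$. The controls grow like a power of $m$. The expected total movement of his recursive estimator is at most a constant times $\sum_me^{-u_m^2}$, which is arbitrarily small for large $u_0$.

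## ILLUSTRATION: LIMITS ON ANY PROCEDURE

Our examples have states $0$ and $1$. From either state the chain moves to state 1 with probability $p(u)\in[1/4,3/4]$, so $\tau=1$. A procedure may be randomized and has unlimited computation. Its control $x_{n+1}$ can be read as its recommendation after $n$ transitions.

**Theorem 9.** Let $n\ge2$, $1\le d\le n^{1/3}$, $0\le\alpha_0\le1/d$ and $K\ge C\log^2n$. There is a model family with $d$ parameters and $B\le n^C$ that has the following property. For every procedure there is a system satisfying Assumptions 1–3, with $\tau=1$ and $\alpha\le\alpha_0$, on which, with probability at least $1/2$,
$$\min_{t\le n+1}|\nabla\lambda(x_t)|^2\ge\frac c{\log^4n}\left[\Big(\frac dn\Big)^{1/2}+\Big(\frac{d\alpha_0}n\Big)^{1/3}\right].$$

The rewards in these systems decrease linearly at infinity, as Assumption 2 permits.

We use hidden directions that must be discovered in order, an idea from (Nemirovski, 1994; Carmon et al., 2020). To keep the dimension small, we reuse coordinates by a doubling recursion, in the spirit of (Klee and Minty, 1972). For lower bounds in low dimension with exact queries, see (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023) and arXiv:2612.42959.

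### A Family of Hard Systems

Fix smooth nonincreasing functions $\chi,\beta,q$ on $[0,\infty)$, each constant near zero, such that:

- $\chi=1$ on $[0,1]$, and $\chi=0$ on $[2,\infty)$;
- $0\le\beta\le3$, $\beta'\le-1$ on $[1,2]$, and $\beta=0$ on $[3,\infty)$;
- $0\le q\le15$, $q'\le-1$ on $[1,14]$, and $q=0$ on $[15,\infty)$.

Fix also a smooth nondecreasing $\omega$ that equals 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. Put $\kappa=\log_2n$ and $k=\lceil16\log(10n)\rceil$.

A *key* is a vector $\sigma\in\{\pm k^{-1/2}\}^k$, attached to a block of variables $\xi\in\mathbb R^k$ with a scale $R\ge1$. Write $\rho=|\xi/R-6\sigma|$. A point *hits* the key if $\rho<3$. This forces $\langle\xi,\sigma\rangle>|\xi|/2$. By Hoeffding's inequality, a fixed point hits a uniformly random key with probability at most $e^{-k/8}$.

Let $A$ and $A'$ be functions of the same variables $z$, with assigned bounds $0\le A\le V_A$ and $0\le A'\le V_{A'}$. Using a new block $\xi$ and a key, define
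$$A\triangleright A'=(1-\chi)\Big[A+Rq\,\omega\Big(\frac{A-V_A}{6\kappa R}\Big)\Big]+\chi\,\big[A'+V_A+30\kappa R\big]+R\beta,\tag{7}$$
where $\chi,\beta,q$ are evaluated at $\rho$. Assign to it the bound $V_A+V_{A'}+(30\kappa+3)R$. We call the factor $\omega$ the *gate*, and $D(A)=V_A-A$ the *deficit* of $A$.

The first bracket in (7) never exceeds the second. Hence (7) is nondecreasing in $A$ and $A'$ and nonincreasing in $\rho$. Moreover,
$$\begin{aligned}D(A\triangleright A')&\ge D(A')&&\text{always},\\ D(A\triangleright A')&\le D(A')+3R&&\text{if }\rho\le1,\\ D(A\triangleright A')&\ge18\kappa R&&\text{if }\rho\ge3.\end{aligned}\tag{8}$$

Give the zero function the bound 0. For an integer $0\le r\le\kappa$, define
$$F_0=0\triangleright0,\qquad F_j=(F_{j-1}\triangleright F'_{j-1})\triangleright0\quad(1\le j\le r).$$
The operations introduced at level $j$ have scale $2^{j/2}$. The copy $F'_{j-1}$ uses the same blocks as $F_{j-1}$, but has its own keys.

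Thus $F_r$ has $2r+1$ blocks and fewer than $3\cdot2^r$ keys. Number the keys from left to right in the fully expanded expression. The $2^r$ copies of $F_0$ are its *leaves*, and their keys have indices $i_1<\dots<i_{2^r}$.

Finally, let $\Gamma$ be smooth, with $\Gamma=0$ on $[0,6]$, $0\le\Gamma'\le1$, and $\Gamma'=1$ on $[8,\infty)$. Put
$$Q=\sum_{\text{blocks}}R\,\Gamma(|\xi|/R).$$
This function does not depend on the keys.

**Lemma 10.** The construction has the following properties.

(a) $V_{F_j}\le200\kappa2^j$. The Hessians of $F_r$ and $F_r-Q$ have norm at most $L=C\kappa^3$.

(b) Replace all copies of $F_j$ by zero, leaving the assigned bounds unchanged. Then $F_r$ changes by at most $C\kappa2^j$, and (a) remains true.

(c) If $|\nabla(F_r-Q)|<1$ at a point, then that point hits the last key.

(d) Let $i$ be the index of a leaf key. Obtain $F^{(i)}$ from $F_r$ by setting $\chi=\beta=q=0$ for all keys of index at least $i$. At a point that hits none of these keys, $|F_r-F^{(i)}|\le15$. If $i>1$ and the point also misses key $i-1$, then $F_r=F^{(i)}$ there.

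*Proof.* (a) The first bound follows from $V_{F_0}\le33\kappa$ and $V_{F_j}\le2V_{F_{j-1}}+66\kappa2^{j/2}$.

Suppose that both operands in (7) have Hessians bounded by $H$. By (1), their gradients are at most $CR\sqrt{\kappa H}$. Where the gate varies, $D(A)\le12\kappa R$, so (1) gives $|\nabla A|^2\le24\kappa RH$. Differentiating (7) twice then bounds its $zz$, $z\xi$ and $\xi\xi$ blocks by
$$(1+C/\kappa)H,\qquad C\sqrt{\kappa H},\qquad C\kappa,$$
respectively. Since $\sqrt{\kappa H}\le H/\kappa+\kappa^2$, the new Hessian is at most $(1+C/\kappa)H+C\kappa^2$. The operations are nested to depth $2r+1\le3\kappa$, which gives $C\kappa^3$. The Hessian of $Q$ is at most $C$.

(b) The proof of (a) uses only the ranges and Hessians of the operands, so it still applies. Also, (7) is $(1+C/\kappa)$-Lipschitz in $(A,A')$ for the maximum norm. The product of at most $3\kappa$ such factors is bounded.

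(c) First consider points at which every block has $|\xi|\le8R$, so that $\rho\le14$. We show by induction on subexpressions that
$$|\nabla(A\triangleright A')|<1\quad\Longrightarrow\quad\rho<1\ \text{ and }\ |\nabla A'|<1.\tag{9}$$
By the induction hypothesis and (8), a left operand with $|\nabla A|<1$ has deficit at most $6R$, so its gate equals 1.

All terms in the $\rho$-derivative of (7) are nonpositive. If $1\le\rho\le2$, the term $R\beta$ alone makes the $\xi$-gradient at least 1 in norm. If $\rho>2$, the $z$-gradient is $\nabla A$ times a factor of at least 1. Either its norm is at least 1, or the gate equals 1 and the term $Rq$ makes the $\xi$-gradient at least 1. If $\rho<1$, the $z$-gradient is $\nabla A'$. This proves (9).

Now take any point. By the monotonicity of (7) and the chain rule, $\nabla_\xi F_r$ is a nonnegative combination of vectors $6R\sigma-\xi$. So $\langle\nabla_\xi F_r,\xi\rangle\le0$ when $|\xi|\ge6R$, and
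$$|\nabla(F_r-Q)|^2\ge|\nabla F_r|^2+|\nabla Q|^2 .$$
If the left side is below 1, every block has $|\xi|<8R$, and (9) applies to $F_r$.

(d) Consider an operation of scale $R$ that is not a leaf. The key preceding its own is the last key of its left operand $A$. If that key is missed, (8) gives $D(A)\ge18\kappa R/\sqrt2>12\kappa R$, so the gate is zero.

At the given point, every non-leaf operation of index above $i$ therefore returns its left operand, in both $F_r$ and $F^{(i)}$. This discards all leaves after the one with key $i$. That leaf has value $q\in[0,15]$ in $F_r$ and value 0 in $F^{(i)}$. Every remaining operation above it has index below $i$, so it contains the leaf in its right operand, with coefficient $\chi\in[0,1]$. If $i>1$, one of these operations has key $i-1$, and its coefficient is zero when that key is missed. ∎

*Proof of Theorem 9.* Let $\eta=\max\{(d/n)^{1/2},(d\alpha_0/n)^{1/3}\}$, so that $n\eta^3\le1$. Choose $r$ with $2^r\le n\eta^2<2^{r+1}$, and put $\varepsilon^2=c\eta/\kappa^4$ with $c$ small. Using the first $(2r+1)k\le K$ coordinates of $u$, define
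$$p(u)=\tfrac14+\varepsilon^2L\,F_r\Big(\frac u{\varepsilon L}\Big),\qquad g_i(u)=i-\varepsilon^2L\,Q\Big(\frac u{\varepsilon L}\Big).$$
The observed reward is $g_i(u)$ itself. We say that $u$ hits a key when $u/(\varepsilon L)$ does.

By Lemma 10(a), $\varepsilon^2LV_{F_r}\le Ccn\eta^3\le1/2$, so $p\in[1/4,3/4]$. Both $\nabla p$ and $\nabla\lambda$ are 1-Lipschitz, and (1) gives $|\nabla\lambda|\le1+\varepsilon\sqrt{2r+1}\le2$. Assumptions 1 and 2 therefore hold. By Lemma 10(c), $|\nabla\lambda(u)|\ge\varepsilon$ unless $u$ hits the last key.

We now specify the model. If $\eta=(d/n)^{1/2}$, then $2^r\le d$. We take all these systems as models, so that $\alpha=0$. Otherwise, let $b=\lfloor\log_2d\rfloor\le r$, and take as models the systems in which the copies of $F_{r-b}$ are replaced by zero. By Lemma 10(b),
$$\alpha\le C\varepsilon^2L\kappa2^{r-b}\le Ccn\eta^3/d\le\alpha_0 .$$
In both cases a model is determined by at most $3d$ keys. We place the at most $2^{3kd}$ models on a grid of spacing $2^{-3k}$ in $[0,1]^d$. Assumption 3 then holds with $B=2^{3k}\le n^C$.

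Draw all keys independently and uniformly. Cover the times $1,\dots,n+1$ by $2^r$ consecutive segments of length $t_0=\lceil(n+1)/2^r\rceil\le3n/2^r$. A *violation* in segment $l$ is a control in that segment that hits a key of index at least $i_l$. Let $E_l$ be the event that the first violation occurs in segment $l$.

Compare the true law $\mathbb P$ with the law $\mathbb P_l$ obtained by using $F^{(i_l)}$ in place of $F_r$ at all times. Under $\mathbb P_l$ the controls are independent of the keys of index at least $i_l$. Hence
$$\mathbb P_l(E_l)\le3\cdot2^rt_0e^{-k/8}\le9ne^{-k/8}.$$

Let $Z$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_l$ given the keys. Stop it just before the outcome of the first violating control, or at the end of segment $l$ if that comes first. By Lemma 10(d), its factors in the earlier segments equal 1. In segment $l$ the two transition probabilities differ by at most $15\varepsilon^2L$, so each factor has conditional second moment at most $1+1200\varepsilon^4L^2$ under $\mathbb P_l$. For small $c$ we have $1200\varepsilon^4L^2t_0\le1$, and therefore $\mathbb E_lZ^2\le e$. By the Cauchy–Schwarz inequality,
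$$\sum_l\mathbb P(E_l)=\sum_l\mathbb E_l[Z\mathbf 1_{E_l}]\le2^r\sqrt{9en}\,e^{-k/16}\le5ne^{-k/16}\le\tfrac12,$$
where we used $2^r\le n^{1/3}$.

If there is no violation, no control hits the last key, and all the gradients have norm at least $\varepsilon$. This has probability at least $1/2$ on average over the keys, and hence for some fixed choice of them. ∎

### Dependence on the Number of Controls

The power of $K$ in (3) cannot be lowered either. The proof is Assouad's standard argument.

**Proposition 11.** Let $n\ge K^2$, and let the only model be the constant $1/2$. For every procedure there is a system satisfying Assumptions 1–3, with $\tau=1$ and $\alpha\le K/(7\sqrt n)$, on which
$$E\Big[\frac1n\sum_{t\le n}|\nabla\lambda(x_t)|^2\Big]\ge\frac K{28\sqrt n}.$$
For such $\alpha$, the bracket in (3) is of order $K/\sqrt n$.

*Proof.* Put $\varepsilon^2=K/(7\sqrt n)$ and $g_i=i$. For $z\in\{0,1\}^K$, let
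$$\lambda(u)=p(u)=\frac12+\frac{\varepsilon^2}K\sum_{j=1}^K\sin\Big(\frac{\sqrt K\,u_j}\varepsilon+\frac{\pi z_j}2\Big).$$
The assumptions hold with $\alpha\le\varepsilon^2$. Changing one bit $z_j$ changes $p$ by at most $2\varepsilon^2/K$. The two laws of the first $n$ transitions then have relative entropy at most $22n\varepsilon^4/K^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

At every $u$, the two values of $(\partial_j\lambda)^2$ sum to $\varepsilon^2/K$. Their expectations at $x_t$, each under its own law, therefore sum to at least $\varepsilon^2/(2K)$. Summing over $j$ and averaging over $z$ and $t$ gives $\varepsilon^2/4$. ∎

## CONCLUSIONS

For uniformly mixing chains with observed rewards and a smooth objective, a model can speed up convergence to stationarity without being exact or identifiable. Its error $\alpha$ affects only the rate, through the term $(\tau K^2d\alpha/n)^{1/3}$, and need not be known. In the range of Theorem 9, with $K$ of order $\log^2n$, the joint dependence on $n$, $d$ and $\alpha$ is optimal up to logarithms.

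The conclusion concerns stationarity and does not assert local maximality. We have not determined the optimal rate for each fixed $K$, or whether the global maximization in Step 1 can be replaced by a cheaper computation.
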